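# The Markov chain entropy game against all stationary chains: ranks, Rényi entropies and Metropolis equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the entropy game of Choi and Wolfer, a probabilist draws a Markov generator $L$ from an inventory and Nature chooses a $\pi$-reversible generator $M$. We ask what happens on a finite state space when the inventory contains every generator $P-I$ with $\pi P=\pi$, and the payoff is the $\alpha$-divergence $D_\alpha(L\|M)$. For the Kullback–Leibler divergence and every $\pi$, the value lies between $\mathbb E\ln R-\ln 2$ and $\mathbb E\ln R+\ln 4$, where $R$ is the rank of a $\pi$-distributed state in decreasing order of probability. Similar bounds hold for all $\alpha\ge1$, and the upper constants are optimal. For $\alpha\geq 1$ and targets satisfying a regularity condition on their level sets, we solve the game asymptotically: Nature's minimax strategy is asymptotic to an explicit Metropolis generator, and the probabilist needs only reversible chains. For powers of a non-uniform distribution we obtain sharp asymptotics of the value at every $\alpha>0$. Their form changes at $\alpha=1$.

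## 1. Introduction

Choi and Wolfer (2023) introduced a zero-sum game attached to a target distribution $\pi$. A probabilist draws a generator from an inventory $\mathcal B$, Nature chooses a $\pi$-reversible generator, and Nature pays the divergence between the two. When $\mathcal B$ is a polytope, they identify Nature's minimax strategy as a Chebyshev center and as a weighted information centroid of the vertices. They also give a subgradient algorithm for the weights.

Their probabilist is a designer of samplers for $\pi$ who may break detailed balance. This suggests a question: *what are the value and the equilibrium if the probabilist may use every Markov chain that preserves $\pi$?* For uniform $\pi$, this inventory is their example of doubly stochastic generators, which has $|\mathcal X|!$ vertices. For general $\pi$ it is a transportation polytope, typically without symmetry, whose vertices depend on the arithmetic of $\pi$.

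Games of this type between probability measures are studied by Haussler (1997). Bouthat, Mashreghi and Morneau-Guérin (2023) find Chebyshev centers of the doubly stochastic matrices for permutation-invariant norms, by averaging over permutations.

The closest work we know for non-uniform marginals is that of Rassouli, Rosas and Gündüz (2019) on perfect sample privacy. For a fixed law of $(X,Y)$, they maximize $I(U;X,Y)$ over variables $U$ that are independent of $X$ and independent of $Y$. Apart from diagonal terms, this is the Kullback–Leibler Bayes risk in our game when the mean flux is prescribed and symmetric. They give a linear program over vertices and the general bounds $H(X,Y)-\ln(2|\mathcal X|-1)$ and $H(Y\mid X)$. For $\pi=\nu^{\otimes n}$ with $\nu$ non-uniform, these bounds leave a gap of order $n$ for our value. We determine that value up to $o(1)$.

Our contributions are the following.

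1. For every $\pi$ and $\alpha\ge1$, we bound the value on both sides by a moment of the rank, with the optimal upper constant. Such moments are familiar from one-to-one coding and guessing (Alon and Orlitsky, 1994; Arikan, 1996).
2. For $\alpha\ge1$ and smooth or lattice sequences of targets (Definition 2.1), we construct an asymptotic equilibrium and show that every minimax strategy of Nature is close to a Metropolis generator. Metropolis chains are known to be total variation projections of a given proposal (Billera and Diaconis, 2001; Diaconis and Miclo, 2009). Choi and Wolfer use this fact to answer a question of Miclo about their game-theoretic meaning. In our game no proposal is given, and both the proposal and the acceptance rule come out of the solution.
3. We find sharp asymptotics for $\pi=\nu^{\otimes n}$, for every non-uniform $\nu$ and every $\alpha>0$.

Section 2 sets up the game, Section 3 contains the results and examples, and Section 4 contains the proofs.

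### 1.1 Notations

We label $\mathcal X=\{1,\dots,m\}$ so that $\pi(1)\ge\dots\ge\pi(m)>0$, and write $R(x)=x$ for the rank. Let $\pi(g)=\sum_x\pi(x)g(x)$. For a positive function $r$, put
$$\|r\|_\rho=\pi(r^\rho)^{1/\rho}\quad(\rho\neq0),\qquad \|r\|_0=e^{\pi(\ln r)}.$$
The Rényi entropy is $H_s(\pi)=(1-s)^{-1}\ln\sum_x\pi(x)^s$, and $H_1=H$ is the Shannon entropy. For a matrix $M$, let $|M|=\sum_{x\ne y}\pi(x)|M(x,y)|$. In the expression $2\pi$, the letter $\pi$ is the usual constant.

## 2. Preliminaries

### 2.1 The game with the full inventory

Let $\mathcal L(\pi)$ be the set of $\pi$-reversible generators, and let
$$\mathcal B=\{P-I:\ P\text{ a transition matrix},\ \pi P=\pi\},\qquad \mathcal B^{\rm rev}=\mathcal B\cap\mathcal L(\pi).$$
For $\alpha>0$, the payoff is $D_\alpha(L\|M)=\sum_{x\ne y}\pi(x)\,d_\alpha(L(x,y),M(x,y))$, where
$$d_\alpha(u,v)=\frac{u^\alpha v^{1-\alpha}-\alpha u+(\alpha-1)v}{\alpha(\alpha-1)},\qquad d_1(u,v)=u\ln\frac uv-u+v .$$
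These functions are non-negative. The cases $\alpha=\frac12,1,2$ are multiples of the squared Hellinger, Kullback–Leibler and $\chi^2$ divergences.

This is the $f^*$ form of the game of Choi and Wolfer, with one change of convention. We set $d_\alpha(u,0)=\lim_{v\downarrow0}d_\alpha(u,v)$ instead of $0$, since otherwise Nature could play $M=\mathbf 0$ for free. We omit $\alpha\le0$, where the game is trivial because $D_\alpha(\mathbf 0\|M)=\infty$ for $M\ne\mathbf 0$.

The value is
$$V_\alpha=\inf_{M\in\mathcal L(\pi)}\ \sup_{L\in\mathcal B}D_\alpha(L\|M),$$
and $V_\alpha^{\rm rev}$ is defined with $\mathcal B^{\rm rev}$ in place of $\mathcal B$. The supremum is lower semicontinuous in $M$ and is at least $D_\alpha(\mathbf 0\|M)=|M|/\alpha$, so minimax strategies exist. All our lower bounds come from mixed strategies of the probabilist. They therefore apply directly to the maximin value of the mixed strategy game as well.

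Throughout, put
$$\rho=1-\frac1\alpha,\qquad \ell(t)=\frac{t^\rho-1}{\alpha-1}\quad(\ell(t)=\ln t\text{ if }\alpha=1).$$
The function $\ell$ is increasing. We state results in terms of the *effective sizes* $N_\alpha$ and $N_\alpha^{\rm rev}$, defined by
$$V_\alpha=\ell(N_\alpha),\qquad V_\alpha^{\rm rev}=\ell(N_\alpha^{\rm rev}).$$
Lemma 4.1 shows that these are well defined. In particular $V_1=\ln N_1$.

### 2.2 Metropolis generators and level sets

Let $\mu(u,v)=((u^\rho+v^\rho)/2)^{1/\rho}$, with $\mu(u,v)=\sqrt{uv}$ if $\rho=0$. To a positive function $r$ we attach the Metropolis generator
$$M_r(x,y)=\mu(r(x),r(y))^{-1/\alpha}\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\},\qquad x\ne y .$$

In the rest of this subsection, $\alpha\ge1$ and $\gamma=1+\rho$. For $h>0$, define
$$\varphi(t)=t\,\mu(t,1)^{\rho-1},\qquad c_\alpha=2\int_0^1\varphi(t)\frac{dt}t,\qquad C_{\alpha,h}=1+2\sum_{j\ge1}\varphi(e^{-jh/\gamma}).$$
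Since $\mu(t,1)\ge\sqrt t$, we have $c_\alpha\le4$. For example, $c_1=4$, $c_2=8(1-\ln2)$ and $C_{1,h}=\coth(h/4)$.

For $k\in\mathbb Z$, define the levels
$$\sigma_k=\pi(1)e^{-kh},\qquad A_k=\{x:\sigma_k\le\pi(x)<e^h\sigma_k\},\qquad m_k=|A_k|,$$
and let $r_h(x)=m_k$ for $x\in A_k$. Put $\Sigma=\sum_k\sigma_km_k^\gamma$ and $\tau_k=\sigma_km_k^\gamma/\Sigma$.

**Definition 2.1.** Fix $\alpha\ge1$. A sequence of targets is *$h$-regular* if $\sum_k|\tau_{k+1}-\tau_k|\to0$. It is *smooth* if it is $h$-regular for every $h>0$. It is *$h$-lattice* if it is $h$-regular and $\pi=\sigma_k$ on $A_k$ for all $k$.

For $\alpha=1$, smoothness expresses that the law of $\ln\pi(X)$, with $X\sim\pi$, varies slowly.

## 3. Main results

Our first result is non-asymptotic in $\pi$. It is proved in Section 4.2.

**Theorem 3.1 (Bounds on the value).**

1. *If $\alpha\ge1$, then for every $\pi$,*
$$\tfrac12\|R\|_\rho\le N_\alpha^{\rm rev}\le N_\alpha\le c_\alpha\|R\|_\rho .$$
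*Nature secures the upper bound by playing $M_{c_\alpha R}$.*
2. *If $0<\alpha<1$ and $\pi(1)<\frac12$, then*
$$\big(\tfrac12-\pi(1)\big)^{1/(1-\alpha)}e^{H_{1/\alpha}(\pi)}\le N_\alpha\le e^{H_{1/\alpha}(\pi)} .$$
*Nature secures the upper bound by playing $M_{1/\pi}$.*
3. *For fixed $\pi$ and $\alpha\to\infty$, any minimax strategies satisfy $M^*_\alpha(x,y)\to\min\{1,\pi(y)/\pi(x)\}$ for all $x\ne y$.*

**Remark 3.1.** For the Kullback–Leibler divergence, the first item reads
$$\pi(\ln R)-\ln2\le V_1\le\pi(\ln R)+\ln4 .$$
Nature proposes a move between the states of ranks $x$ and $y$ at rate $1/(4\sqrt{xy})$ and accepts it by the Metropolis rule. Example 3.1 shows that $c_\alpha$ is optimal for every $\alpha\geq1$. We do not claim that the lower constants are optimal.

The next result identifies the equilibrium. It is proved in Section 4.3.

**Theorem 3.2 (Asymptotic Nash equilibrium).** *Fix $\alpha\ge1$ and a sequence of targets that is smooth or $h$-lattice. Put $r^\sharp=c_\alpha R$ in the smooth case and $r^\sharp=C_{\alpha,h}r_h$ in the lattice case.*

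1. *We have $N_\alpha^{\rm rev}\sim N_\alpha\sim\|r^\sharp\|_\rho$, and $\sup_{L\in\mathcal B}D_\alpha(L\|M_{r^\sharp})\le\ell(\|r^\sharp\|_\rho)$.*
2. *Any minimax strategies $M^*$ of Nature satisfy $|M^*-M_{r^\sharp}|=o(|M_{r^\sharp}|)$.*

**Remark 3.2.** In particular $V_1-V_1^{\rm rev}\to0$, so for these targets non-reversibility brings the probabilist no asymptotic gain. The probabilist's strategy is built on a random forest of stars. The center of each star exchanges its mass with less likely states, whose masses are packed into it as into a bin.

Now let $\nu$ be a positive, non-uniform distribution on a finite set. We say that $\nu$ has *span $h$* if the numbers $\ln(\nu(i)/\nu(i'))$ generate the group $h\mathbb Z$. If there is no such $h$, we call $\nu$ *non-lattice*. The following theorem is proved in Section 4.4.

**Theorem 3.3 (Product targets).** *Let $\pi=\nu^{\otimes n}$, fix $\alpha>0$, and let $n\to\infty$.*

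1. *If $\alpha<1$, then $N_\alpha\sim2^{-\alpha/(1-\alpha)}e^{nH_{1/\alpha}(\nu)}$.*
2. *If $\alpha\ge1$, the sequence is smooth when $\nu$ is non-lattice, and $h$-lattice when $\nu$ has span $h$. Moreover,*
$$N_\alpha\sim\frac{K\,e^{nH_{1/\gamma}(\nu)}}{\sqrt{2\pi n v\,\gamma^{1/\rho}}},\qquad K=\begin{cases}\gamma c_\alpha&\text{if }\nu\text{ is non-lattice},\\ hC_{\alpha,h}&\text{if }\nu\text{ has span }h.\end{cases}$$
*Here $v$ is the variance of $\ln\nu$ under $\tilde\nu\propto\nu^{1/\gamma}$, and $\gamma^{1/\rho}$ is read as $e$ when $\alpha=1$.*

**Remark 3.3.** The Rényi order is $1/\alpha$ for $\alpha\le1$ and $\alpha/(2\alpha-1)$ for $\alpha\ge1$. The factor $n^{-1/2}$ appears only in the second regime. The second order is Arikan's (1996) guessing exponent. The term $-\frac12\ln n$ in $V_1$ matches the asymptotics of one-to-one codes (Szpankowski and Verdú, 2011).

### 3.1 Examples

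**Example 3.1 (Power laws and the optimality of $c_\alpha$).** Let $\alpha\ge1$, $\pi(x)\propto x^{-\gamma}$ and $m\to\infty$. With $\theta=e^{h/\gamma}$, we have $A_k=(\theta^{k-1},\theta^k]\cap\mathcal X$. So $m_k=(1-\theta^{-1})\theta^k+O(1)$ before the last non-empty level, which may be smaller. Thus $e^{-kh}m_k^\gamma$ is bounded and approaches a positive constant on a growing range of levels. The sequence is therefore smooth, and $N_\alpha\sim c_\alpha\|R\|_\rho$.

**Example 3.2 (Independent spins).** If $\nu$ is non-lattice, then
$$V_1=nH(\nu)-\tfrac12\ln(2\pi env)+\ln4+o(1).$$
If $\nu=(p,1-p)$ with $p\notin\{0,\frac12,1\}$, then
$$V_1=nH(\nu)-\tfrac12\ln\big(2\pi enp(1-p)\big)+\ln\frac{\sqrt p+\sqrt{1-p}}{|\sqrt p-\sqrt{1-p}|}+o(1).$$

**Example 3.3 (Regularity is needed).** If $\pi$ is uniform, Lemma 4.1 with $r\equiv m$ and $c=1$ gives $N_1\le m$, whereas $c_1\|R\|_0\sim4m/e$.

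## 4. Proofs of the main results

### 4.1 A bound for each player

A *flux* is a non-negative matrix $F$ whose row sums and column sums are given by $\pi$. The formula $F(x,y)=\pi(x)P(x,y)$ identifies $\mathcal B$ with the fluxes and $\mathcal B^{\rm rev}$ with the symmetric fluxes. If $a(x,y)=\pi(x)M(x,y)$ for $x\ne y$, then
$$D_\alpha(L\|M)=\sum_{x\ne y}d_\alpha(F(x,y),a(x,y)).$$
The Metropolis rule enters through the fact that every flux satisfies
$$F(x,y)\le b(x,y):=\min\{\pi(x),\pi(y)\}.$$

**Lemma 4.1.** *Let $\alpha>0$. Suppose that a positive function $r$ and a constant $c$ satisfy*
$$\sum_{x,y}b(x,y)\,\mu(r(x),r(y))^{\rho-1}\le c\,\pi(r^\rho).\tag{4.1}$$
*Then $D_\alpha(L\|M_{cr})\le\ell(c\|r\|_\rho)$ for all $L\in\mathcal B$.*

*Proof.* Define $a(x,y)=b(x,y)\mu(cr(x),cr(y))^{\rho-1}$ for all $x,y$, including $x=y$. Put $Z=c^\rho\pi(r^\rho)$, so that $\sum a\le Z$. Adding the diagonal terms can only increase the payoff.

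Let $\alpha\ne1$. Since $F\le b$, for either sign of $\alpha-1$ we have
$$\sum_{x,y}\frac{F^\alpha a^{1-\alpha}}{\alpha-1}\le\sum_{x,y}\frac{F\,(b/a)^{\alpha-1}}{\alpha-1}=\frac{c^\rho}{\alpha-1}\sum_{x,y}F(x,y)\frac{r(x)^\rho+r(y)^\rho}2=\frac Z{\alpha-1}.$$
Hence the payoff is at most
$$\frac{Z-\alpha+(\alpha-1)Z}{\alpha(\alpha-1)}=\frac{Z-1}{\alpha-1}.$$
If $\alpha=1$, then $\sum a\le1$, and the payoff is at most $\sum F\ln(b/a)=\ln c+\pi(\ln r)$. ∎

For a bounded random variable $U\ge0$, put $\widehat U=(\mathbb EU^\alpha)^{1/\alpha}$ and
$$J(U)=\frac{\widehat U-\mathbb EU}{\alpha-1},\qquad\text{or}\quad J(U)=\mathbb E[U\ln U]-\mathbb EU\ln\mathbb EU\quad\text{if }\alpha=1.$$
Expanding $d_\alpha$ gives $\mathbb E\,d_\alpha(U,v)=J(U)+d_\alpha(\widehat U,v)$. This is the power mean centroid computation of Choi and Wolfer (2023).

For a random flux $F$, put $\mathcal J(F)=\sum_{x\ne y}J(F(x,y))$. Then for every $M\in\mathcal L(\pi)$,
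$$\mathbb E\,D_\alpha(L\|M)=\mathcal J(F)+\sum_{x\ne y}d_\alpha\big(\widehat F(x,y),a(x,y)\big).\tag{4.2}$$
So $V_\alpha\ge\mathcal J(F)$, and $V_\alpha^{\rm rev}\ge\mathcal J(F)$ if $F$ is symmetric. Jensen's inequality, applied conditionally on $\{U>0\}$, gives
$$J(U)\ge\mathbb EU\cdot\ell\big(1/\mathbb P(U>0)\big),\tag{4.3}$$
where the right side is read as $0$ if $U=0$ almost surely.

### 4.2 Proof of Theorem 3.1

**Item 1.** The map $t\mapsto\mu(t,y)^{\rho-1}$ is decreasing. For $r=R$, the left side of (4.1) is therefore at most
$$2\sum_y\pi(y)\sum_{x\le y}\mu(x,y)^{\rho-1}\le2\sum_y\pi(y)\int_0^y\mu(t,y)^{\rho-1}dt=c_\alpha\pi(R^\rho).$$
Lemma 4.1 gives the upper bound.

For the lower bound we use the sparsity of vertices, as do Rassouli, Rosas and Gündüz (2019), but on all the sets $\{1,\dots,k\}$ at once. Put $\Delta_k=\pi(k)-\pi(k+1)$, with $\pi(m+1)=0$, and
$$W(x,y)=\Delta_1\mathbf 1\{x=y=1\}+\sum_{k\ge2}\frac{\Delta_k}{k-1}\mathbf 1\{x\ne y,\ x,y\le k\}.$$
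This is a symmetric flux. Hence $W=\mathbb EF$ for a random vertex $F$ of the polytope of symmetric fluxes.

At a vertex, the vectors $\mathbf e_x+\mathbf e_y$ with $x<y$ and $F(x,y)>0$ are linearly independent, since a linear relation would allow $F$ to be perturbed in two opposite directions. At most $k$ of these vectors are supported in $\{1,\dots,k\}$. So the average of $s(x,y)=\mathbb P(F(x,y)>0)$ over the $k(k-1)$ ordered pairs of distinct points of this set is at most $\min\{1,2/(k-1)\}$.

The function $s\mapsto\ell(1/s)$ is convex and decreasing. By (4.3),
$$\mathcal J(F)\ge\sum_{k\ge2}k\Delta_k\,\ell\Big(\max\Big\{1,\frac{k-1}2\Big\}\Big)\ge\sum_{k\ge1}k\Delta_k\,\ell\Big(\frac{k+1}4\Big).$$
By concavity of $\ell$, the last sum is at least
$$\sum_k\Delta_k\sum_{x\le k}\ell(x/2)=\pi(\ell(R/2))=\ell(\|R\|_\rho/2).$$

**Item 2.** Put $\beta=1/\alpha=1-\rho$ and $S_\beta=\sum_x\pi(x)^\beta$. For $r=1/\pi$ we have $\pi(r^\rho)=S_\beta$ and $\|r\|_\rho=e^{H_\beta(\pi)}$. Also,
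$$\mu(r(x),r(y))^{\rho-1}=\Big(\frac{\pi(x)^{\beta-1}+\pi(y)^{\beta-1}}2\Big)^{\beta/(\beta-1)}\le\frac{\pi(x)^\beta+\pi(y)^\beta}2 .$$
Since $\sum_yb(x,y)\le1$, condition (4.1) holds with $c=1$.

For the lower bound, we randomize the shift in the sampler of Suwa (2022). Cut a circle of length $1$ into arcs $I_x$ of length $\pi(x)$. Let $\omega$ be uniform on $[\pi(1),1-\pi(1)]$, an interval of length $w=1-2\pi(1)$, and let $F(x,y)$ be the length of $I_x\cap(I_y+\omega)$. This is a flux with zero diagonal, and
$$\mathbb EF(x,y)\le\frac{\pi(x)\pi(y)}w,\qquad\mathbb P(F(x,y)>0)\le\frac{\pi(x)+\pi(y)}w.\tag{4.4}$$
As $\sum_{x\ne y}\mathbb EF(x,y)=1$, inequality (4.3) gives
$$N_\alpha^\rho\le w^{1-\beta}\sum_{x,y}\mathbb EF(x,y)\,(\pi(x)+\pi(y))^{\beta-1}.\tag{4.5}$$
Using $(u+v)^{\beta-1}\le2^{\beta-1}(u^{\beta-1}+v^{\beta-1})$, we get $N_\alpha^\rho\le(2/w)^\beta S_\beta$. Raising this to the negative power $1/\rho$ proves the claim, because $\beta/\rho=1/(\alpha-1)$.

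**Item 3.** For $u\le v$ we have $d_\alpha(u,v)\le v/\alpha$. The choice $a=b$ thus gives $V_\alpha\le\alpha^{-1}\sum_{x\ne y}b$. Let $a^*$ correspond to $M_\alpha^*$. Testing against $L=\mathbf 0$ gives $\sum_{x\ne y}a^*\le\sum_{x\ne y}b$.

For each $x\ne y$, some flux has $F(x,y)=b(x,y)$, so $d_\alpha(b(x,y),a^*(x,y))\le V_\alpha\to0$. For $u>0$ and $\epsilon\in(0,1)$, we have $d_\alpha(u,v)\to\infty$ uniformly in $v\le(1-\epsilon)u$. Hence $\liminf a^*(x,y)\ge b(x,y)$. Together with the bound on the sum, this gives $a^*\to b$ off the diagonal. ∎

### 4.3 Proof of Theorem 3.2

Lemma 4.1 is nearly tight when the entries of $F$ are either $0$ or close to $b$. Producing such fluxes with a prescribed mean is a perfect packing problem, of the kind studied in Coffman and Lueker (1991). The following lemma is all we need.

**Lemma 4.2.** *Let $0<q<1$ and $0<\lambda_1\le\lambda_2\le\cdots$ satisfy $\sum_j\lambda_jq^j=1$. There are random integers $\xi_j\ge0$ with $\mathbb E\xi_j=\lambda_j$ and $\sum_j\xi_jq^j\le1$.*

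*Proof.* Monotonicity gives $\sum_{i>j}\lambda_iq^i\ge q^j$. Suppose that $\xi_1,\dots,\xi_{j-1}$ have been constructed, with $U=1-\sum_{i<j}\xi_iq^i\ge0$. Then $\mathbb EU\ge(\lambda_j+1)q^j$, so $\mathbb E\lfloor U/q^j\rfloor\ge\lambda_j$. Let $\xi_j$ be $\lfloor U/q^j\rfloor$ times an independent Bernoulli variable of the appropriate mean. ∎

Write $C=C_{\alpha,h}$ and $\theta=e^{h/\gamma}$. For $m_k>0$, we have
$$m_{k+j}/m_k=\theta^j(\tau_{k+j}/\tau_k)^{1/\gamma}.\tag{4.6}$$

**Lemma 4.3 (Random star forests).** *Along an $h$-regular sequence there are random symmetric matrices $F\ge0$, with zero diagonal and row sums at most $\pi$, such that:*

- *(a) $\sum_{x,y}\widehat F(x,y)\sim C^\rho\Sigma$;*
- *(b) $\mathbb P(F(x,y)>0)\le1/\big(C\mu(r_h(x),r_h(y))\big)$ for all $x,y$;*
- *(c) $\sum_{x\in A_k}\sum_yF(x,y)$ is deterministic for each $k$.*

*Proof.* Put $q=e^{-h}$, $\kappa_j=1/\mu(\theta^{-j},1)$ for $j\ge0$, and $z=\sum_{j\ge1}q^j\kappa_j$. Since $(q^j+\theta^{-j})\kappa_j=2\varphi(\theta^{-j})$,
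$$C=1+z+\sum_{j\ge1}\theta^{-j}\kappa_j.\tag{4.7}$$
The $\kappa_j$ increase, so Lemma 4.2 applies to $\lambda_j=\kappa_j/z$. Fix $\epsilon\in(0,1)$ and an integer $j_0$. The vector $\xi=(\xi_1,\dots,\xi_{j_0})$ takes finitely many values.

Let $k$ have law $\tau$. By regularity and (4.6), $m_{k+j}/m_k\to\theta^j$ in probability for each $j\in\mathbb Z$. Taking $j$ negative, and recalling that $m_{k+j}$ is an integer, we see that $m_k\to\infty$ in probability. So there are numbers $\eta\to0$ for which the set
$$\mathcal G=\Big\{k:\ m_k\ge1/\eta,\ \ \Big|\frac{m_{k+j}}{\theta^jm_k}-1\Big|\le\eta\ \text{ for }0\le j\le j_0\Big\}$$
satisfies $\tau(\mathcal G)\to1$.

Form a forest with integer labels on its vertices by taking, for each $k\in\mathcal G$:

- $\lfloor(1-\epsilon)m_k/(2C)\rfloor$ isolated edges, with both ends labelled $k$;
- for each value $\mathbf v$ of $\xi$, $\lfloor(1-\epsilon)zm_k\mathbb P(\xi=\mathbf v)/C\rfloor$ stars, each having a center labelled $k$ and $v_j$ leaves labelled $k+j$ for $1\le j\le j_0$.

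By (4.7), the number of vertices labelled $l$ is at most
$$\frac{1-\epsilon}C\Big((1+z)m_l+\sum_{j=1}^{j_0}\kappa_jm_{l-j}\mathbf 1\{l-j\in\mathcal G\}\Big)\le\frac{1-\epsilon}{1-\eta}\,m_l,$$
which is eventually at most $m_l$. Map these vertices into $A_l$ by a uniformly random injection, independently for different $l$.

If $\{x,y\}$ is the image of an edge with labels $k$ and $k+j$, where $j\geq0$, set $F(x,y)=F(y,x)=\sigma_{k+j}$. Set all other entries to zero. A center in $A_k$ has row sum $\sigma_k\sum_jv_jq^j\le\sigma_k$, and every other state of $A_k$ has row sum $0$ or $\sigma_k$. So the row sums are at most $\pi$. Property (c) holds because the labelled forest is deterministic.

Let $k\in\mathcal G$ and $0\le j\le j_0$, and take distinct $x\in A_k$ and $y\in A_{k+j}$. Counting edges gives, uniformly,
$$s(x,y):=\mathbb P(F(x,y)>0)\sim\frac{(1-\epsilon)\kappa_j}{Cm_{k+j}}\sim\frac{1-\epsilon}{C\mu(m_k,m_{k+j})}.$$
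No other unordered pair is used, so (b) holds eventually. Finally, $\widehat F(x,y)=\sigma_{k+j}s(x,y)^{1-\rho}$, and therefore
$$\sum_{x\in A_k,\,y\in A_{k+j}}\widehat F(x,y)\sim\Big(\frac{1-\epsilon}C\Big)^{1-\rho}\sigma_km_k^\gamma\,\varphi(\theta^{-j}).$$
Summing over $k\in\mathcal G$ and over $j$ yields
$$\sum_{x,y}\widehat F(x,y)\sim\Big(\frac{1-\epsilon}C\Big)^{1-\rho}\Big(1+2\sum_{j=1}^{j_0}\varphi(\theta^{-j})\Big)\Sigma .$$
Letting $\epsilon\to0$ and $j_0\to\infty$ sufficiently slowly along the sequence gives (a). ∎

We now prove the theorem. Put $\delta=0$ in the lattice case and $\delta=h$ in the smooth case, so that
$$e^{-\delta}\pi(r_h^\rho)\le\Sigma\le\pi(r_h^\rho).$$
In the smooth case, $o(1)$ in the rest of this subsection refers to an iterated limit: first along the sequence, then $h\to0$. This suffices because, in that case, the statement of the theorem does not involve $h$.

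**Step 1: the probabilist's strategy.** We complete $F$ to a random symmetric flux $T\ge F$ such that
$$\mathcal J(T)\ge\ell\big((1-o(1))C\|r_h\|_\rho\big),\qquad\sum_{x\ne y}\widehat T(x,y)\ge(1-o(1))(C\|r_h\|_\rho)^\rho.\tag{4.8}$$
The second inequality follows from (a) for any completion. If $\alpha>1$, place the missing mass on the diagonal. Then $1+(\alpha-1)\mathcal J(T)\ge\sum\widehat F$, which gives the first inequality.

If $\alpha=1$, the missing mass cannot be discarded, because the payoff per unit of mass is unbounded. Let
$$u(x)=\pi(x)-\sum_yF(x,y),\qquad u_k=\sum_{x\in A_k}u(x),\qquad\varepsilon=\sum_ku_k .$$
By (c) the $u_k$ are deterministic. By (a), $\limsup\varepsilon\le\delta$ along the sequence.

For each $k$ with $u_k>0$, cut a circle of length $u_k$ into arcs $I_x$ of length $u(x)$, for $x\in A_k$. Choose $\omega$ uniformly on this circle, independently of $F$. For $x,y\in A_k$, let $G(x,y)$ be the length of $I_x\cap(\omega-I_y)$, and let all other entries of $G$ be zero. Then $T=F+G$ is a symmetric flux, and for $x,y\in A_k$,
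$$\mathbb P(G(x,y)>0)\le\frac{\pi(x)+\pi(y)}{u_k}\le\frac{2e^h\pi(A_k)}{m_ku_k}.$$
By (4.3), property (b) and the log-sum inequality,
$$\sum_{x,y}J(F(x,y))\ge(1-\varepsilon)\ln C+\sum_k(\pi(A_k)-u_k)\ln m_k,$$
$$\sum_{x,y}J(G(x,y))\ge\sum_ku_k\ln m_k+\varepsilon\ln\frac\varepsilon{2e^h}.$$

Let $\psi(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v$. Since $\psi\ge0$, we have entrywise
$$J(T)\ge J(F)+J(G)-\psi(\mathbb EF,\mathbb EG).$$
Since $\psi$ is concave and homogeneous of degree one,
$$\sum_{x,y}\psi(\mathbb EF,\mathbb EG)\le\psi(1-\varepsilon,\varepsilon)\le\varepsilon\ln(e/\varepsilon).$$
It remains to remove the diagonal. The numbers $g_x=\mathbb ET(x,x)$ sum to at most $\varepsilon$, and $T(x,x)\le\pi(x)$. The log-sum inequality gives
$$\sum_xJ(T(x,x))\le\sum_xg_x\ln\frac{\pi(x)}{g_x}\le\varepsilon\ln(e/\varepsilon).$$
Altogether,
$$\mathcal J(T)\ge\ln(C\|r_h\|_0)-\varepsilon\ln\big(2e^{h+2}C/\varepsilon^3\big).$$
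In the lattice case the error tends to zero. In the smooth case $C=\coth(h/4)$, so the upper limit of the error is $O(h\ln(1/h))$ as $h\to0$. This proves (4.8).

**Step 2: Nature's strategy.** By (4.6) and Hölder's inequality, for $j\ge0$,
$$\sum_{k:\,m_k>0}\tau_k\frac{m_{k-j}}{m_k}=\theta^{-j}\sum_{k:\,m_k>0}\tau_k^{1-1/\gamma}\tau_{k-j}^{1/\gamma}\le\theta^{-j}.\tag{4.9}$$
The function $\varphi$, extended by $\varphi(0)=0$, is increasing and concave. Indeed, $\varphi(t)=\sqrt t$ if $\rho=0$. If $0<\rho<1$, its derivative is a positive multiple of $(1+\rho t^\rho)(1+t^\rho)^{-1/\rho}$, which decreases in $t$.

In the lattice case, the left side of (4.1) for $r=r_h$ equals
$$\Sigma\sum_{k:\,m_k>0}\tau_k\Big(1+2\sum_{j\ge1}\varphi(m_{k-j}/m_k)\Big).$$
By Jensen's inequality and (4.9), this is at most $C\Sigma=C\pi(r_h^\rho)$. So Lemma 4.1 shows that $M_{r^\sharp}$ pays at most $\ell(\|r^\sharp\|_\rho)$.

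In the smooth case the same conclusion is Theorem 3.1, and we must compare $R$ with $r_h$. On $A_k$ we have $R\le\sum_{j\ge0}m_{k-j}$. The probability measure $\pi'\propto\pi r_h^\rho$ satisfies $\pi'(A_k)\le e^h\tau_k$. By Jensen's inequality and (4.9),
$$\frac{\|R\|_\rho}{\|r_h\|_\rho}\le\pi'(R/r_h)\le\frac{e^h}{1-\theta^{-1}}.$$
Since $\varphi$ increases, comparing the sum defining $C$ with the integral defining $c_\alpha$ gives
$$(C-1)\ln\theta\le c_\alpha\le(C+1)\ln\theta.\tag{4.10}$$
Hence $c_\alpha\|R\|_\rho\le(1+O(h))\,C\|r_h\|_\rho$.

Write $\bar N=\|r^\sharp\|_\rho$. In both cases we have shown that
$$\ell\big((1-o(1))\bar N\big)\le\mathcal J(T)\le V_\alpha^{\rm rev}\le V_\alpha\le\sup_{L\in\mathcal B}D_\alpha(L\|M_{r^\sharp})\le\ell(\bar N).\tag{4.11}$$
This proves item 1. Together with (4.8), it also shows that
$$N_\alpha=(1+o(1))\,C\|r_h\|_\rho.\tag{4.12}$$

**Step 3: the minimax strategy.** We have
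$$\alpha d_\alpha(t,1)=\frac{t^\alpha-t}{\alpha-1}-t+1 .$$
This is non-decreasing in $\alpha$, by convexity of $\alpha\mapsto t^\alpha$. Comparison with $\alpha=\frac12$ gives $\alpha d_\alpha(u,v)\ge(\sqrt u-\sqrt v)^2$.

Let $a$ correspond to either $M^*$ or $M_{r^\sharp}$. By (4.2), (4.11) and (4.8),
$$\sum_{x\ne y}\Big(\sqrt{\widehat T}-\sqrt a\Big)^2\le\alpha\big(\ell(\bar N)-\mathcal J(T)\big)=o(\bar N^\rho)=o\Big(\sum_{x\ne y}\widehat T\Big).$$
The Cauchy–Schwarz inequality then gives $\sum_{x\ne y}|a-\widehat T|=o(\sum_{x\ne y}\widehat T)$ for both choices of $a$. Item 2 follows from the triangle inequality. ∎

### 4.4 Proof of Theorem 3.3

**Item 1.** We use the notation from the proof of Theorem 3.1, item 2. Let $X,Y$ be independent with law $\pi$. Let $U_+$ and $U_-$ be the larger and the smaller of $\pi(X)^{\beta-1}$ and $\pi(Y)^{\beta-1}$. Then $\mathbb EU_++\mathbb EU_-=2S_\beta$.

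Since $\nu$ is not uniform, the Cauchy–Schwarz inequality is strict in each coordinate, so
$$\mathbb EU_-\le\big(\mathbb E\,\pi(X)^{(\beta-1)/2}\big)^2=o(S_\beta).$$
A continuous function $g$ on $[0,1]$ satisfies $|g(t)-g(0)|\le\epsilon+K_\epsilon t$ for every $\epsilon>0$ and some constant $K_\epsilon$. Consequently,
$$\mathbb E\big[U_+\,g(U_-/U_+)\big]=(2g(0)+o(1))S_\beta.\tag{4.13}$$

By (4.4) and (4.5), $N_\alpha^\rho\le w^{-\beta}\,\mathbb E(\pi(X)+\pi(Y))^{\beta-1}$, and $w\to1$. Applying (4.13) with $g(t)=(1+t^{1/(\beta-1)})^{\beta-1}$ gives $N_\alpha^\rho\le(2+o(1))S_\beta$. As $\rho<0$, this is the required lower bound on $N_\alpha$.

For the upper bound, note that $b(x,y)=\pi(x)\pi(y)/\max\{\pi(x),\pi(y)\}$. The left side of (4.1) for $r=1/\pi$ therefore equals the left side of (4.13) with $g(t)=((1+t)/2)^{\beta/(\beta-1)}$. Lemma 4.1 applies with $c=2g(0)+o(1)=2^{1/\rho}+o(1)$, and $1/\rho=-\alpha/(1-\alpha)$.

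**Item 2.** Let $X\sim\tilde\nu^{\otimes n}$ and $Y=-\ln\pi(X)$. Then $Y$ is a sum of $n$ bounded i.i.d. variables of variance $v>0$. Let $\phi$ be the standard normal density and put $z(t)=(t-\mathbb EY)/\sqrt{nv}$. We use the two classical local limit theorems.

- If $\nu$ has span $h$, then $\sqrt{nv}\,\mathbb P(Y=t)=h\phi(z(t))+o(1)$, uniformly over $t$ in the coset of $h\mathbb Z$ that carries $Y$ (Gnedenko and Kolmogorov, 1954).
- If $\nu$ is non-lattice, then for each bounded interval $I$, $\sqrt{nv}\,\mathbb P(Y\in t+I)=|I|\phi(z(t))+o(1)$, uniformly in $t\in\mathbb R$ (Stone, 1965).

Take $h$ to be the span in the first case and any positive number in the second. Put $t_k=-\ln\sigma_k$, $z_k=z(t_k)$, $\zeta=\sum_i\nu(i)^{1/\gamma}$, and
$$p_k=\zeta^{-n}\sigma_k^{1/\gamma}m_k=\mathbb E\big[e^{(Y-t_k)/\gamma};\ t_k-h<Y\le t_k\big].$$
The local limit theorems, with an approximation by step functions in the non-lattice case, give
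$$\sqrt{nv}\,p_k=h'\phi(z_k)+o(1)\quad\text{uniformly in }k.$$
Here $h'=h$ in the lattice case and $h'=\gamma(1-e^{-h/\gamma})$ otherwise.

We have $p_k\le\mathbb P(X\in A_k)$ and $\max_kp_k=O(n^{-1/2})$. By Chebyshev's inequality, $\sum_{|z_k|>Z}p_k^\gamma=O(n^{-\rho/2}Z^{-2})$ for $Z\geq 1$. Riemann summation now gives
$$\sum_kp_k^\gamma\sim\frac{(h')^\gamma}h(2\pi nv)^{-\rho/2}\gamma^{-1/2}.$$
Since $\tau_k\propto p_k^\gamma$, the set $\{k:|z_k|>Z\}$ has $\tau$-mass $O(Z^{-2})$. Outside this set, $\tau_{k+1}/\tau_k\to1$ uniformly. Hence
$$\sum_k|\tau_{k+1}-\tau_k|=2\sum_k(\tau_k-\tau_{k+1})_+\to0,$$
and the sequence is $h$-lattice or smooth, as claimed.

Put $Q_n=e^{nH_{1/\gamma}(\nu)}/\sqrt{2\pi nv\gamma^{1/\rho}}$. We claim that
$$\|r_h\|_\rho=hQ_n\,e^{O(\delta)+o(1)}.\tag{4.14}$$
For $\rho>0$, this follows from $\Sigma=\zeta^{n\gamma}\sum_kp_k^\gamma$ and $\zeta^{\gamma/\rho}=e^{H_{1/\gamma}(\nu)}$.

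For $\rho=0$ we have $\tilde\nu=\nu$. Let $k(X)$ be the level of $X$. Then
$$\pi(\ln r_h)=nH(\nu)+\mathbb E\ln\pi(A_{k(X)})+O(\delta).$$
By the local and central limit theorems, the variable $\Xi=-\ln\big(\sqrt{nv}\,\pi(A_{k(X)})/h\big)$ is uniformly bounded below and converges in law to $-\ln\phi(Z_0)$, where $Z_0$ is standard normal.

For $y\ge0$, there are $O(\sqrt n\,e^{y/2})$ levels with $|z_k|\le e^{y/2}$, and the remaining levels have total mass $O(e^{-y})$. It follows that $\mathbb P(\Xi>y)=O(e^{-y/2})$ uniformly in $n$. By uniform integrability, $\mathbb E\Xi\to\frac12\ln(2\pi e)$, which proves (4.14).

In the lattice case, (4.12) and (4.14) give $N_\alpha\sim hC_{\alpha,h}Q_n$. In the non-lattice case, we let $n\to\infty$ and then $h\to0$, and use $hC_{\alpha,h}\to\gamma c_\alpha$, which follows from (4.10). ∎
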